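# How Much Bias Can Data-Dependent Weights Remove in One-shot Averaging?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed learning, $m$ workers each minimize an empirical risk on $n$ observations, and a server averages the results. With deterministic weights, a local bias of order $n^{-\alpha}$ limits the number of workers to $\mathcal O(n^{2\alpha-1})$, unless the server holds a constant fraction of the data. For least squares, weights equal to local Hessian determinants are known to remove the bias.

We determine the best exponent $\alpha^*$ attainable when each worker computes its own weight. The weights may be arbitrary nonnegative functions of the local sample with bounded normalized fourth moment. For linear prediction with a smooth, strictly curved loss in dimension at least two, $\alpha^*$ takes exactly three values. It is $\infty$ for quadratic losses, $2$ for the logarithmic loss of portfolio selection, and $1$ for every other loss, including the logistic loss. A ridge penalty makes it $1$ in all cases. Thus unpenalized least squares is the only such problem in which weights improve the order of the bias. In contrast, one positive weight per coordinate removes the bias to any prescribed order for every smooth convex loss.

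## I. Introduction

Averaging locally fitted models takes one round of communication and produces a point in the convex hull of those models. It reduces variance, but it retains the bias that the models share.

Tepavčević, Jakovetić and Savić [1] quantify this effect for $m$ workers with $n$ observations each and a server with $p$ observations. Suppose the local bias has order $n^{-\alpha}$ and $m=\omega(n^{2\alpha-1})$. To match the mean squared error (MSE) order of pooled data, sample-size weighting then needs $p=\Omega(m^2/n^{2\alpha-2})$, and the server estimator alone needs $p=\Omega(mn)$.

The weights in [1] are deterministic, and this restriction matters. Their example with $\alpha=1$ is scalar misspecified least squares. Weighting each worker by its sum of squared covariates recovers the pooled fit of that example exactly.

**Key research question.** *If each worker chooses its weight after seeing its data, how far can the bias exponent be raised, and for which losses?*

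### A. Related work

Uniform averaging is analyzed in [2], [3], and [4] gives a lower bound for it. These results do not address data-dependent weights.

The closest positive result is the determinantal averaging of Dereziński and Mahoney [5], which builds on volume-rescaled sampling [6]. It removes the bias of solutions to random linear systems, including least squares and a single Newton step. Part 1 of Theorem 1 is their idea in our setting. We show that neither this weight nor any other admissible one extends to the minimizers of a nonquadratic linear-prediction loss.

Matrix weights [7] and coordinatewise Fisher weights [8] come from quadratic approximations of the local objectives. The weights in [9] address heterogeneity between clients. Other methods modify the local estimators or refit at the server [2], [10], [11]. They are not weighted averages of the local minimizers, and our lower bounds do not apply to them.

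Bias removal through a differential equation is classical for parametric priors and penalties [12], [13]. Sakai, Matsuda and Kubokawa [14] give the integrability condition for such priors. Our equation prescribes only some directional derivatives on a space of distributions, and our weights need not be smooth or converge with $n$.

The vanishing first-order bias of the logarithmic loss is a form of a cancellation known from empirical likelihood [15]. Our contribution for that loss is the matching lower bound. Lemma A.3 is a version of an expansion in [16].

### B. Contributions

- We classify linear-prediction losses by their best bias exponent over all admissible weights, with matching upper and lower bounds.
- We deduce necessary and sufficient worker and server sample-size conditions for data-dependent weighting.
- We construct positive coordinatewise weights that attain the pooled MSE order for any prescribed polynomial number of workers, without server data.

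**Paper organization.** Section II sets up the problem, Section III states the results, and Section IV gives examples. All proofs are in the appendices.

**Notation.** The empirical distribution of $n$ observations is $P_n$. For a matrix $A$, the vector $F'''[A]$ has entries $\sum_{b,c}A_{bc}\,\partial_a\partial_b\partial_cF$. We write $v\wedge v'=v_1v_2'-v_2v_1'$ and $\operatorname{curl}v=\partial_{\theta_1}v_2-\partial_{\theta_2}v_1$. Limits are taken as $n\to\infty$, with the loss and dimension fixed.

## II. Problem Formulation and Assumptions

All $N=mn+p$ observations are i.i.d. from $P$. Let $F_P(\theta)=\mathbb E_Pf(\theta;X)$, and let $\hat\theta_n$ minimize $F_{P_n}$ over $\Theta$. The workers compute independent copies $\theta_1,\dots,\theta_m$ of $\hat\theta_n$. The server computes the corresponding estimator $\theta_0$ from its $p$ observations.

**Assumption 1 (Smoothness).** The set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior. Each $f(\cdot;x)$ is convex and $C^\infty$ near $\Theta$. The loss and each of its $\theta$-derivatives are bounded on $\Theta$, uniformly in $x$.

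We call $P$ *regular* if $F_P$ has a minimizer $\theta^*=T(P)\in\operatorname{int}\Theta$ and
$$H=\nabla^2F_P(\theta^*)\succ0,\qquad K=\operatorname{Cov}\nabla f(\theta^*;X)\succ0.$$
Regular distributions satisfy Assumptions 1–4 of [1]. We call $P$ *$\kappa$-regular* if also $H,K\succeq\kappa I_d$ and $\operatorname{dist}(\theta^*,\partial\Theta)\ge\kappa$.

A *weighting rule* is a sequence of measurable functions $w=w_n(X_1,\dots,X_n)\ge0$. It may depend on the loss, $m$ and $p$, but not on $P$. Worker $i$ sends $\theta_i$ and its weight $w^{(i)}$. The server forms
$$\bar\theta_w=\frac{\sum_iw^{(i)}\theta_i}{\sum_iw^{(i)}},\qquad \bar\theta=c_0\theta_0+(1-c_0)\bar\theta_w. \tag{1}$$
Here $c_0\in[0,1]$ is deterministic, with $c_0=0$ if $p=0$. If all weights vanish, $\bar\theta_w$ is a fixed point of $\Theta$. As in [1], *order-optimal* means $\mathbb E\|\bar\theta-\theta^*\|^2=\mathcal O(1/N)$.

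**Definition 1 (Admissibility and weighted bias).** A rule is *admissible* if, for every regular $P$ and all large $n$, we have $0<\mathbb Ew<\infty$ and $\mathbb Ew^4=\mathcal O((\mathbb Ew)^4)$. Its *weighted bias* is
$$G_n(P)=\frac{\mathbb E[w(\hat\theta_n-\theta^*)]}{\mathbb Ew}.$$

Admissibility prevents a vanishing fraction of the workers from carrying the weight. Its constant may depend on $P$. The *optimal exponent* $\alpha^*$ is the supremum of those $\alpha$ for which some admissible rule has $G_n(P)=\mathcal O(n^{-\alpha})$ at every regular $P$.

**Assumption 2 (Linear prediction).** We have $d\ge2$, $x=(z,y)$ and $f(\theta;x)=\ell(\langle z,\theta\rangle,y)$. The covariate ranges over an open ball $\mathcal Z$ centered at zero, and the label over a set $\mathcal Y$. On the interval $I=\{\langle z,\theta\rangle:z\in\mathcal Z,\theta\in\Theta\}$ we have $\ell''>0$. Finally, $\ell'(0,y_0)\neq0$ for some $y_0$.

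Primes on $\ell$ refer to its first argument. Without the last condition, no distribution is regular. We call $\ell$ *quadratic* if $\ell'''=0$ on $I\times\mathcal Y$. We call it *logarithmic* if, on that set,
$$\ell(\eta,y)=\ell(0,y)-c\log(1+b_y\eta)$$
with a single constant $c>0$. Solving $(1/\ell')'=-1/c$ shows that $\ell$ is logarithmic exactly when $\ell'^2/\ell''$ is constant.

## III. Results

### A. One weight per worker

**Theorem 1 (Optimal bias exponent).** *Under Assumptions 1–2:*

1. *If $\ell$ is quadratic, then $\alpha^*=\infty$. The rule $w=\det\nabla^2F_{P_n}$ is admissible, and its bias is exponentially small in $n$ at each regular $P$.*
2. *If $\ell$ is logarithmic, then $\alpha^*=2$.*
3. *Otherwise, $\alpha^*=1$.*

*In cases 2 and 3, uniform weights attain $\alpha^*$. Moreover, for every admissible rule there is a regular $P$ with $d+2$ atoms such that*
$$\limsup_{n\to\infty}n^{\alpha^*}\|G_n(P)\|>0. \tag{2}$$

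The distribution in (2) does not change with $n$.

**Theorem 2 (Ridge penalty).** *Suppose Assumptions 1–2 hold and $0\in\operatorname{int}\Theta$. Add $\lambda\|\theta\|^2/2$ to the loss, with $\lambda>0$ fixed. Then $\alpha^*=1$ for every $\ell$, and uniform weights attain it. For each admissible rule, (2) holds at a regular distribution with $d+1$ atoms.*

The exact identity of [5] does allow a ridge penalty. There is no conflict, because it uses random local sample sizes, whereas ours are fixed.

**Corollary 1 (Server sample-size requirement).** *Let $\alpha=\alpha^*\in\{1,2\}$ be given by Theorem 1 or 2. As in [1], suppose that $m/n^{2\alpha-1}$, $p/(mn)$ and $pn^{2\alpha-2}/m^2$ have limits in $[0,\infty]$.*

1. *Some admissible rule and some $c_0$ make (1) order-optimal at every regular $P$ if and only if $m=\mathcal O(n^{2\alpha-1})$ or $p=\Omega(mn)$.*
2. *For $c_0=p/N$, such a rule exists if and only if $m^2/n^{2\alpha-2}=\mathcal O(N)$.*

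Thus the thresholds of [1] persist after optimizing over data-dependent weights.

| Loss, $d\ge2$ | $\alpha^*$ | Weight | Order-optimal with $p=0$ |
|---|---|---|---|
| Quadratic | $\infty$ | Hessian determinant | if $\log m=o(n)$ |
| Logarithmic | $2$ | Uniform | iff $m=\mathcal O(n^3)$ |
| Any other, or any with ridge | $1$ | Uniform | iff $m=\mathcal O(n)$ |

### B. One weight per coordinate

**Theorem 3 (Coordinatewise weights).** *Let Assumption 1 hold, with any $d\ge1$. Fix $\kappa>0$ and an integer $r\ge1$. There are $d$ weighting rules, each bounded between two positive constants, with the following property. If coordinate $a$ is averaged using rule $a$, and $c_0=p/N$, then uniformly over $\kappa$-regular $P$,*
$$\mathbb E\|\bar\theta-\theta^*\|^2=\mathcal O\!\left(\frac1N+\Big(\frac{mn}N\Big)^2n^{-2r}\right).$$
*In particular, $\bar\theta$ is order-optimal for all $p\ge0$ when $m=\mathcal O(n^{2r-1})$.*

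For $d=1$ this is ordinary weighted averaging. Hence the restriction $d\ge2$ in Theorems 1 and 2 is essential.

### C. Implications for weighted averaging

Let $P$ have finitely many atoms $x_i$, with masses $q_i=e^{u_i}/\sum_je^{u_j}$. Put $\partial_i=\partial/\partial u_i$, $\psi_i=\nabla f(\theta^*;x_i)$, $H_i=\nabla^2f(\theta^*;x_i)$ and $V=H^{-1}KH^{-1}$. Define
$$U=\sum_i\psi_i\partial_i,\qquad \beta=\sum_iq_iH_iH^{-1}\psi_i-\tfrac12F_P'''[V]. \tag{3}$$
For a smooth weight $w=e^{\varphi(P_n)}$, Taylor expansion gives
$$G_n=n^{-1}H^{-1}(\beta-U\varphi)+\mathcal O(n^{-2}). \tag{4}$$

Removing the leading bias therefore means solving the $d$ equations $U\varphi=\beta$ for one function. A single equation can be integrated along a flow, which leads to Theorem 3. Several equations must be compatible. The lower bounds show that compatibility fails, and that irregular weights cannot avoid the failure.

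## IV. Insights through Analytical Examples

The applications of (4) in this section concern finitely supported distributions.

### A. Squared loss with a quartic penalty

For $f=(\theta-x)^2/2+\theta^4/4$, [1] obtains exponent two when $\theta^*=0$. In general $\beta=-3\theta^*K/H^2$, where $H=1+3\theta^{*2}$. So the unweighted exponent is one whenever $\theta^*\ne0$. Since $U\theta^*=-K/H$, the weight $w=(1+3\hat\theta_n^2)^{1/2}$ solves $U\varphi=\beta$. It gives bias $\mathcal O(n^{-2})$ at every $\theta^*$.

### B. Logistic regression

For $\ell=\log(1+e^{-y\eta})$ with $y=\pm1$, the ratio $\ell'^2/\ell''=e^{-y\eta}$ is not constant. Hence $\alpha^*=1$.

If the logistic model is correct, then $K=H$ and $\mathbb E[\ell'\mid z]=0$. It follows that
$$\beta=-\tfrac12F_P'''[H^{-1}]=\tfrac12U\log\det H.$$
The square root of the Hessian determinant then removes the leading bias, in analogy with [13]. Theorem 1 shows that no admissible weight does so under all misspecified distributions.

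### C. Log-optimal portfolios

For $f=-\log(1+\langle z,\theta\rangle)$, we have $K=H$ under every regular distribution, and the two terms of $\beta$ cancel. Uniform averaging supports order $n^3$ workers without server data, and no admissible weight supports more.

## V. Conclusion

Among smooth linear-prediction losses in dimension at least two, a scalar weight improves the bias exponent only for unpenalized least squares. A separate weight for each coordinate improves it without limit.

The lower bounds concern admissible, locally computed weights applied to unmodified minimizers. The weights of Theorem 3 are defined through a differential equation on the local sample. We do not analyze their computational cost or the dependence of the constants on $d$.

## Appendix A. Local Estimators and Upper Bounds

**Lemma A.1.** *Uniformly over $\kappa$-regular $P$, outside an event of probability $\mathcal O(e^{-cn})$, the distribution $P_n$ is $\kappa/2$-regular and $\hat\theta_n=T(P_n)$. Also $\mathbb E\|\hat\theta_n-\theta^*\|^j=\mathcal O(n^{-j/2})$ for every $j\geq1$.*

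*Proof.* Apply Hoeffding's inequality to the empirical gradient, Hessian and gradient second moment at $\theta^*$. Outside such an event, all three are within a small constant of their means. Bounded third derivatives then make $F_{P_n}$ $\kappa/2$-strongly convex on a fixed small ball around $\theta^*$. Its minimizer lies in that ball, and $\|\hat\theta_n-\theta^*\|\le(2/\kappa)\|\nabla F_{P_n}(\theta^*)\|$. Both claims follow, using compactness of $\Theta$ on the exceptional event. ∎

**Lemma A.2.** *For an admissible rule, a regular $P$ and $m\to\infty$,*
$$\bar\theta_w-\theta^*=G_n+\mathcal O_P((mn)^{-1/2}).$$
*If $w$ lies between two positive constants, or if $\operatorname{Var}w=\mathcal O((\mathbb Ew)^2/n)$, then for all $m$,*
$$\mathbb E\|\bar\theta_w-\theta^*\|^2=\mathcal O\big((mn)^{-1}+\|G_n\|^2\big).$$

*Proof.* Normalize $\mathbb Ew=1$. The vectors $w^{(i)}(\theta_i-\theta^*-G_n)$ are independent and centered. By Cauchy–Schwarz and Lemma A.1, their second moments are $\mathcal O(1/n)$. Their average, divided by the average weight $\bar w$, equals $\bar\theta_w-\theta^*-G_n$. Now use either the lower bound on $w$, or the bound $\mathbb P(\bar w<1/2)\le4\operatorname{Var}(w)/m$ together with compactness. ∎

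Let $\mathcal S$ be the class of functions $\Phi$ on finitely supported distributions that are smooth on each finite simplex and satisfy
$$|D^j\Phi(P)[\nu_1,\dots,\nu_j]|\le C_j\prod_i\|\nu_i\|_1\qquad(j\ge0),$$
with constants independent of $P$ and of the support. Write $Y=\delta_X-P$ and $Y_i=\delta_{X_i}-P$.

**Lemma A.3.** *There are linear operators $A_j:\mathcal S\to\mathcal S$, with $A_0\Phi=\Phi$ and $A_1\Phi=\frac12\mathbb E\,D^2\Phi[Y,Y]$, such that for every $r$, uniformly in $P$,*
$$\mathbb E\Phi(P_n)=\sum_{j<r}n^{-j}A_j\Phi(P)+\mathcal O(n^{-r}).$$

*Proof.* Use Taylor's formula at $P$ with integral remainder of order $2r$, and substitute $P_n-P=n^{-1}\sum_iY_i$. In the polynomial part, a term has mean zero if some index occurs only once. The other terms give a polynomial in $1/n$. Its coefficients lie in $\mathcal S$ and define the $A_j$.

In the remainder, consider an index tuple in which exactly $s$ indices occur once. Deleting any of these $Y_i$ from the base point $P+(t/n)\sum_iY_i$ makes the expectation zero. The expectation therefore equals that of an $s$-fold difference in the base point, which is $\mathcal O(n^{-s})$. There are $\mathcal O(n^{r+s/2})$ such tuples, each with prefactor $n^{-2r}$. The total is $\mathcal O(n^{-r})$. ∎

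To apply this lemma to $T$, multiply $T$ by a smooth cutoff $\chi(T,H)$. Take $\chi$ compactly supported in $\operatorname{int}\Theta\times\{H\succ0\}$ and equal to one at all $\kappa/2$-regular distributions. Extend the product $\tilde T$ by zero. By the implicit function theorem, its coordinates lie in $\mathcal S$. By Lemma A.1, replacing $\hat\theta_n$ by $\tilde T(P_n)$ changes bounded expectations by $\mathcal O(e^{-cn})$.

For bounded weights, a bias bound that is uniform over finitely supported $\kappa/2$-regular distributions extends to all $\kappa$-regular $P$. Indeed, apply it to the empirical distribution of $k$ draws from $P$, and let $k\to\infty$ with $n$ fixed. The strong law for bounded V-statistics gives the claim.

*Proof of the upper bounds in Theorems 1 and 2.* Extend $T$ to unnormalized masses, so that it is homogeneous of degree zero. Denote its derivatives in the masses by subscripts. Differentiating the optimality equation gives
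$$T_i=-H^{-1}\psi_i,\qquad HT_{ii}=-2H_iT_i-F_P'''[T_iT_i^\top].$$
Hence
$$A_1T=\tfrac12\sum_iq_iT_{ii}=H^{-1}\beta. \tag{5}$$
Uniform weights thus have bias $\mathcal O(1/n)$, as in [2]. They have bias $\mathcal O(n^{-2})$ if $\beta\equiv0$.

For a logarithmic loss, rescale the loss and absorb $b_y$ into $z$, so that $f=-\log(1+\langle z,\theta\rangle)$. Put
$$\tilde z=\frac z{1+\langle z,\theta^*\rangle},\qquad\mu_j=\mathbb E\tilde z^{\otimes j}. \tag{6}$$
Then $\psi_i=-\tilde z_i$, $H=K=\mu_2$ and $F_P'''=-2\mu_3$. So $\beta=-\mu_3[H^{-1}]+\mu_3[H^{-1}]=0$.

For a quadratic loss, let $\hat H=\nabla^2F_{P_n}$. The weight $\det\hat H$ is bounded, its mean tends to $\det H$, and its variance is $\mathcal O(1/n)$. Outside the exceptional event,
$$w(\hat\theta_n-\theta^*)=-\operatorname{adj}(\hat H)\nabla F_{P_n}(\theta^*).$$
By Cramer's rule, coordinate $a$ of the right side is $-\det(n^{-1}\sum_iz_iv_i^\top)$. Here $v_i$ is $\ell''z_i$ with coordinate $a$ replaced by $\ell'(\langle z_i,\theta^*\rangle,y_i)$. By Cauchy–Binet and independence, the expectation of this determinant is a multiple of $\det\mathbb E[zv^\top]$. Column $a$ of that matrix is $\nabla F_P(\theta^*)=0$. Thus $G_n=\mathcal O(e^{-cn})$. ∎

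## Appendix B. An Expansion for Arbitrary Weights

Fix a finite support and an open set of regular distributions in the interior of its simplex. Put $\varphi_n=\log\mathbb Ew$ and $\mathbb E_w[\cdot]=\mathbb E[w\,\cdot]/\mathbb Ew$. Fix $\alpha\in\{1,2\}$ and $\delta=1/10$. All bounds in this appendix are locally uniform in $P$.

**Lemma B.1.** *Suppose $w$ is admissible and $n^\alpha G_n\to0$ pointwise. Then every nonempty open subset contains a ball on which, for a constant $C$ and all large $n$,*
$$\mathbb Ew^2\le C(\mathbb Ew)^2,\qquad\|G_n\|\le Cn^{-\alpha}. \tag{7}$$

*Proof.* If $\mathbb Ew>0$ at one interior point of the simplex, then it is positive at all of them. So beyond a common $n_0$, the quantities in (7) are continuous in $P$. For $j\in\mathbb N$, the set on which (7) holds with $C=j$ for all $n\ge n_0$ is closed. These sets cover the domain, and Baire's theorem applies. ∎

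**Lemma B.2.** *Suppose $h_n=\mathcal O(n^{-a})$ on an open set, and $\partial^\gamma h_n=\mathcal O(n^{b+|\gamma|/2})$ for a fixed $b$ and every multi-index $\gamma$. Then $\partial^\gamma h_n=\mathcal O(n^{-a+|\gamma|/2+\delta})$.*

*Proof.* Rescale balls of radius $n^{-1/2}$ to unit balls. Apply the interpolation inequality $\|h\|_{C^j}\le C\|h\|_{C^0}^{1-j/k}\|h\|_{C^k}^{j/k}$ with $k$ large. ∎

**Lemma B.3.** *Under (7), we have $\partial^\gamma\varphi_n=\mathcal O(n^{|\gamma|/2})$ for $|\gamma|\ge1$, and*
$$\begin{aligned}U\varphi_n+nHG_n={}&\beta+\frac1n\Big(\beta_0+\sum_jB_j\partial_j\varphi_n\Big)\\&+\mathcal O\!\left(\frac{\|\nabla^2\varphi_n\|+\|\nabla\varphi_n\|^2}{n^2}+n^{1/2-\alpha+\delta}\right).\end{aligned}\tag{8}$$
*The vectors $\beta_0$ and $B_j$ are smooth in $P$ and independent of the rule. Moreover, $B_j=\partial B/\partial Q_j|_{Q=P}$ for a smooth function $B$ of the masses that satisfies*
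$$B(Q)=\sum_iq_iH_iH^{-1}\psi_i-\tfrac12F_Q'''[H_Q^{-1}KH^{-1}]\quad\text{whenever }T(Q)=T(P). \tag{9}$$
*Here $H_Q=\nabla^2F_Q(\theta^*)$.*

*Proof.* Let $\nu=nP_n$ be the vector of counts, and let $Z(u)=\sum w\,e^{\langle u,\nu\rangle}$, summed over all samples. Derivatives of $\log Z$ are cumulants of $\nu$ under $\mathbb E_w$. Derivatives of $\mathbb E_w\hat\theta_n=T+G_n$ are joint cumulants of $\hat\theta_n$ and $\nu$.

By (7) and Cauchy–Schwarz, the $j$th weighted absolute moments of $P_n-P$ and $\hat\theta_n-\theta^*$ are $\mathcal O(n^{-j/2})$. Hence $\partial^\gamma\varphi_n$ and $\partial^\gamma G_n$ are $\mathcal O(n^{|\gamma|/2})$ for $|\gamma|\geq1$. Lemma B.2 improves the second bound to
$$\partial^\gamma G_n=\mathcal O(n^{-\alpha+|\gamma|/2+\delta}). \tag{10}$$
The first two cumulant identities read
$$\begin{aligned}\mathbb E_w(P_n-P)_j&=n^{-1}\partial_j\varphi_n,\\ \mathbb E_w[(P_n-P)_j(P_n-P)_k]&=n^{-1}(q_j\mathbf 1_{j=k}-q_jq_k)+n^{-2}(\partial_j\partial_k\varphi_n+\partial_j\varphi_n\,\partial_k\varphi_n).\end{aligned}\tag{11}$$

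Fix $P$. For $Q$ near $P$, define
$$\mathsf H(Q)=\int_0^1\nabla^2F_Q\big(\theta^*+t(T(Q)-\theta^*)\big)\,dt.$$
Then $\mathsf H(Q)(T(Q)-\theta^*)=-\sum_iQ_i\psi_i$. Let $g$ be the degree-four Taylor polynomial of $\mathsf H$ at $P$. By Lemma A.1 and (11),
$$\mathbb E_w[g(P_n)(\hat\theta_n-\theta^*)]=-n^{-1}U\varphi_n+\mathcal O(n^{-3}). \tag{12}$$

Next apply the constant-coefficient operator $g(\partial/n)$ to $Z\,(T+G_n)=\sum w\,\hat\theta_ne^{\langle u,\nu\rangle}$. By Leibniz's rule, the left side of (12) equals exactly
$$\mathbb E_w[g(P_n)]\,G_n+\sum_{1\le|\gamma|\le4}\frac{\mathbb E_w[g^{(\gamma)}(P_n)]}{\gamma!\,n^{|\gamma|}}\,\partial^\gamma(T+G_n).$$
By (10), the terms containing $G_n$ sum to $HG_n+\mathcal O(n^{-\alpha-1/2+\delta})$. The terms containing $\partial^\gamma T$ with $|\gamma|\ge2$ sum to $n^{-2}$ times a smooth vector independent of $w$, plus $\mathcal O(n^{-5/2})$.

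Define
$$B(Q)=-\sum_i\frac{\partial\mathsf H}{\partial Q_i}(Q)\,\partial_iT(P).$$
The remaining terms equal $-n^{-1}$ times the weighted mean of the cubic Taylor polynomial of $B$. When $T(Q)=T(P)$, we have $\partial\mathsf H/\partial Q_i=H_i-\frac12F_Q'''[\cdot,\cdot,H_Q^{-1}\psi_i]$. Since $\partial_iT(P)=-q_iH^{-1}\psi_i$, this gives (9) and $B(P)=\beta$. Inserting (11) into the Taylor polynomial and comparing with (12) proves (8). ∎

In particular, if $nG_n\to0$ pointwise, bounded convergence gives
$$U\varphi_n\to\beta\quad\text{in the sense of distributions} \tag{13}$$
on every ball supplied by Lemma B.1.

## Appendix C. Lower Bounds

### A. Losses that are neither quadratic nor logarithmic

Suppose an admissible rule has $nG_n\to0$ at every regular distribution with $d+2$ atoms.

*Step 1: a compatibility identity.* Take a regular *base* distribution $P^\circ$ with atoms $x_0,\dots,x_d$ and minimizer $\theta^\circ$. Add a further atom $x=(z,y)$. The base gradients span $\mathbb R^d$ and have a positive linear dependence, so they are affinely independent. Therefore the equations
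$$\sum_iq_i\nabla f(\theta;x_i)+\varepsilon\nabla f(\theta;x)=0,\qquad\sum_iq_i+\varepsilon=1$$
determine the $q_i$ smoothly near $(\theta,\varepsilon)=(\theta^\circ,0)$. For $\varepsilon>0$, the pair $(\theta,\varepsilon)$ is a coordinate system on the simplex.

Put $\Lambda=\varepsilon\partial_\varepsilon$. In these coordinates, $U=-KH^{-1}\nabla_\theta+\ell'z\,\Lambda$, where derivatives of $\ell$ are evaluated at $(\eta,y)$ with $\eta=\langle z,\theta\rangle$. Set
$$M=HK^{-1},\quad\sigma=-\ell'Mz,\quad\omega=-M\beta,\quad D_j=\partial_{\theta_j}+\sigma_j\Lambda.$$
Then (13) says that $D_j\varphi_n\to\omega_j$. Define
$$C=D_1\sigma_2-D_2\sigma_1,\qquad\Xi=D_1\omega_2-D_2\omega_1.$$

We have $[D_1,D_2]=C\Lambda$, and distributional limits can be differentiated. So wherever $C\ne0$,
$$\Lambda\varphi_n\to g:=\Xi/C,\qquad\nabla_\theta\varphi_n\to\omega-\sigma g.$$
Equality of mixed derivatives gives $\nabla_\theta g=\Lambda(\omega-\sigma g)$. By Lemma B.1, this holds on a dense subset of $\{C\neq0,\ \varepsilon>0\}$. It extends by continuity.

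Use superscripts for Taylor coefficients in $\varepsilon$ at zero. Wherever $C^{(0)}\neq0$, the coefficient of $\varepsilon$ gives
$$\nabla_\theta g^{(1)}=\omega^{(1)}-\sigma^{(0)}g^{(1)}-\sigma^{(1)}g^{(0)}. \tag{14}$$

*Step 2: the terms of highest degree in $z$.* From now on, $H$, $V$ and $M$ are evaluated at $\varepsilon=0$. Write $[j]$ for a polynomial in $z$ of degree at most $j$ whose coefficients are smooth in $(\theta,\eta)$. On such expressions, the total $\theta$-gradient acts as $\nabla_\theta+z\,\partial_\eta$. Put
$$\Gamma_z(\eta)=\ell'\ell''\,z^\top H^{-1}z-\tfrac12\ell'''\,z^\top Vz.$$

At $\varepsilon=0$, the $\varepsilon$-derivatives of the $q_i$ are $[1]$, and those of $H$ and $K$ are $[2]$. The direct contribution of the new atom to (3) is $\varepsilon\Gamma_zz$. Hence
$$\sigma^{(0)}=-\ell'Mz,\qquad\sigma^{(1)}=[3],\qquad\omega^{(1)}=-\Gamma_zMz+[2].$$
The quantities $\omega^{(0)}$ and $\Xi^{(0)}$ do not involve the new atom. Furthermore,
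$$\begin{aligned}C^{(0)}&=\operatorname{curl}\sigma^{(0)}=-\ell''\,z\wedge Mz+[1],\\ C^{(1)}&=\operatorname{curl}\sigma^{(1)}+\sigma^{(0)}\wedge\sigma^{(1)}=[4],\\ \Xi^{(1)}&=\operatorname{curl}\omega^{(1)}+\sigma^{(0)}\wedge\omega^{(1)}=-\Gamma_z'\,z\wedge Mz+[3].\end{aligned}$$
The last line uses $Mz\wedge Mz=0$.

Suppose that $\zeta\perp\theta^\circ$ and that $M\zeta$ is not parallel to $\zeta$ at $P^\circ$. Label the coordinates so that $\zeta\wedge M\zeta\neq0$. Take $z=z^\circ+t\zeta$ with $z^\circ\in\mathcal Z$, and evaluate (14) at $\theta^\circ$. Then $\eta$ does not depend on $t$, so both sides are rational in $t$. They agree for all but finitely many small $t$, hence identically. We may therefore let $t\to\infty$.

Since $g^{(1)}=\Xi^{(1)}/C^{(0)}-\Xi^{(0)}C^{(1)}/(C^{(0)})^2$,
$$g^{(0)}=\mathcal O(t^{-2}),\qquad g^{(1)}=t^2\,\Gamma_\zeta'/\ell''+\mathcal O(t).$$
The partial derivatives of $g^{(1)}$ in $\theta$ and $\eta$ are $\mathcal O(t^2)$. Because $\zeta\wedge z=\zeta\wedge z^\circ$, the wedge of $\zeta$ with the left side of (14) is $\mathcal O(t^2)$. The coefficient of $t^3$ in its wedge with the right side must vanish. This gives $\ell'\Gamma_\zeta'=\ell''\Gamma_\zeta$, that is,
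$$\ell'^2\ell'''=\frac12\,\frac{\zeta^\top V\zeta}{\zeta^\top H^{-1}\zeta}\,\big(\ell'\ell''''-\ell''\ell'''\big). \tag{15}$$

*Step 3: varying the base.* Let $\varrho=\ell'^2/\ell''$. It is not constant, $\ell'''$ is not identically zero, and each $\ell'(\cdot,y)$ has at most one zero. We can therefore choose points $(\eta_1,y_1)$, $(\eta_2,y_2)$ and $(\eta,y)$, with $\ell'\neq0$ at each, such that
$$\eta_1\eta_2\neq0,\qquad\varrho(\eta_1,y_1)\neq\varrho(\eta_2,y_2),\qquad\ell'''(\eta,y)\ne0.$$
Choose $\theta^\circ\in\operatorname{int}\Theta$ for which all three predictions are attained in $\mathcal Z$. Put $(\eta_i,y_i)=(\eta_1,y_1)$ for $3\le i\le d$. Take linearly independent $z_1,\dots,z_d\in\mathcal Z$ with $\langle z_i,\theta^\circ\rangle=\eta_i$. Give the atom $(z_i,y_i)$ mass $q_i=h_i/\ell''(\eta_i,y_i)$, where $h_i>0$ is arbitrary.

For small $s>0$, the inverse function theorem provides $z_0=\mathcal O(s)$ with
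$$\ell'(\langle z_0,\theta^\circ\rangle,y_0)\,z_0=-s\sum_{i\ge1}q_i\psi_i.$$
Give $(z_0,y_0)$ mass $1/s$. After normalization, this is a regular base with minimizer $\theta^\circ$. Normalization changes neither $M$ nor the ratio in (15). Before normalization, as $s\to0$,
$$H\to\sum_{i\geq1}h_iz_iz_i^\top,\qquad K\to\sum_{i\geq1}\varrho_ih_iz_iz_i^\top,\qquad \varrho_i=\varrho(\eta_i,y_i).$$

Take $\zeta=z_1/\eta_1-z_2/\eta_2$, which is orthogonal to $\theta^\circ$. In the limit, $Mz_i=z_i/\varrho_i$. So $M\zeta$ is not parallel to $\zeta$ for small $s$. Also,
$$\frac{\zeta^\top V\zeta}{\zeta^\top H^{-1}\zeta}\to\frac{\varrho_1/(h_1\eta_1^2)+\varrho_2/(h_2\eta_2^2)}{1/(h_1\eta_1^2)+1/(h_2\eta_2^2)}.$$
This limit varies with $h_1/h_2$. Thus (15) holds at the same point $(\eta,y)$ for two different values of the ratio. That forces $\ell'^2\ell'''=0$, a contradiction. Part 3 of Theorem 1 follows. ∎

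### B. The logarithmic loss

Fix one label and use the normalization (6). Suppose an admissible rule has $n^2G_n\to0$ at every regular distribution with $d+2$ atoms. In this subsection, $|v|^2=v^\top H^{-1}v$, and repeated tensor indices are contracted with $H^{-1}$.

*Step 1: the vector $\beta_0$.* Taking $w=1$ in (8) shows that $H^{-1}\beta_0$ is the $n^{-2}$ coefficient of the unweighted bias. By Taylor expansion, this coefficient is
$$\tfrac16\mathbb E\,D^3T[Y_1,Y_1,Y_1]+\tfrac18\mathbb E\,D^4T[Y_1,Y_1,Y_2,Y_2].$$
By (5), $\sum_iq_iT_{ii}\equiv0$. Euler's identity for homogeneous functions then reduces the coefficient to $\frac16\sum_iq_iT_{iii}+\frac18\sum_{i,j}q_iq_jT_{iijj}$. Applying $\sum_jq_j\partial_{q_j}^2$ to $\sum_iq_iT_{ii}=0$ gives $\sum_{i,j}q_iq_jT_{iijj}=-2\sum_iq_iT_{iii}$. Hence
$$H^{-1}\beta_0=-\tfrac1{12}\sum_iq_iT_{iii}.$$

Choose linear coordinates in which $H=I_d$. Adding mass $t$ at an atom moves the minimizer by $\vartheta=t\vartheta_1+t^2\vartheta_2+t^3\vartheta_3+\cdots$, where
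$$-\vartheta+\mu_3[\vartheta,\vartheta]-\mu_4[\vartheta,\vartheta,\vartheta]+t\tilde z\big(1-\langle\tilde z,\vartheta\rangle+\langle\tilde z,\vartheta\rangle^2\big)=\mathcal O(t^4).$$
Thus $\vartheta_1=\tilde z$, $\vartheta_2=\mu_3[\tilde z,\tilde z]-|\tilde z|^2\tilde z$, and
$$\vartheta_3=2\mu_3[\tilde z,\vartheta_2]-\mu_4[\tilde z,\tilde z,\tilde z]-\langle\tilde z,\vartheta_2\rangle\tilde z+|\tilde z|^4\tilde z.$$
Since $\beta_0=-\frac12\mathbb E\vartheta_3$ in these coordinates, in general
$$(\beta_0)_a=-\mu_{abbcc}+\mu_{abc}\mu_{bcee}+\mu_{abce}\mu_{bce}-\mu_{abc}\mu_{bef}\mu_{cef}. \tag{16}$$

*Step 2: coordinates.* Fix $z_0,\dots,z_d$, the vertices of a small simplex with zero in its interior. Add an atom $z$, indexed by $*$. Define $\pi_i$ by $\sum_i\pi_iz_i+\varepsilon z=0$ and $\sum_i\pi_i+\varepsilon=1$. Put
$$q_i=\pi_i(1+\langle z_i,\theta\rangle),\qquad q_*=\varepsilon s,\qquad s=1+\langle z,\theta\rangle.$$
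For small $\varepsilon>0$ this distribution is regular, with minimizer $\theta$. In the coordinates $(\theta,a)$, where $a=\log\varepsilon$, we have $\nabla_\theta\log q_j=\tilde z_j$. Therefore $U=-\nabla_\theta$. Also
$$\xi_j:=\partial_ja=\mathbf 1_{j=*}-q_j-q_j\,\tilde z_*^\top H^{-1}\tilde z_j.$$
Since $\sum_j\xi_j\tilde z_j=0$, formula (9) applies along $Q=P+t\xi$. It gives
$$\beta_1:=\sum_j\xi_jB_j=\sum_j\xi_j\big(|\tilde z_j|^2\tilde z_j-\mu_3[H^{-1}\tilde z_j,H^{-1}\tilde z_j]\big). \tag{17}$$
On a ball from Lemma B.1, equation (8) becomes
$$\begin{aligned}-n\nabla_\theta\varphi_n={}&\beta_0+\beta_1\partial_a\varphi_n-n^2HG_n\\&+\mathcal O\!\left(\|\nabla_\theta\varphi_n\|+\frac{\|\nabla^2\varphi_n\|+\|\nabla\varphi_n\|^2}n+n^{\delta-1/2}\right).\end{aligned}\tag{18}$$

*Step 3: the ratio $R=\operatorname{curl}\beta_0/\operatorname{curl}\beta_1$ depends on $\theta$.* Both curls are rational in $(\theta,\varepsilon,z)$. We compute their poles at $s=0$ for $\varepsilon=0$.

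On the base support, $T$ is affine in the masses, so $\beta_0=0$ at $\varepsilon=0$. The base moments have no pole at $s=0$, and $\partial_\varepsilon\mu_j=s^{1-j}z^{\otimes j}+\mathcal O(1)$. Let $v=\mu_3[H^{-1}z,H^{-1}z]$. From (16) and (17),
$$\begin{aligned}\partial_\varepsilon\beta_0&=-s^{-4}|z|^4z+s^{-3}\big(|z|^2v+(v^\top H^{-1}z)z\big)+\mathcal O(s^{-2}),\\ \beta_1&=s^{-3}|z|^2z-s^{-2}v+\mathcal O(s^{-1}).\end{aligned}$$
Each remainder is a smooth function divided by the indicated power of $s$. We have $\nabla_\theta s=z$. Also $\nabla_\theta H=-\mu_3$, so $\nabla_\theta|z|^2=v$. Therefore
$$\partial_\varepsilon\operatorname{curl}\beta_0=-s^{-4}|z|^2\,z\wedge v+\mathcal O(s^{-3}),\qquad\operatorname{curl}\beta_1=s^{-3}z\wedge v+\mathcal O(s^{-2}). \tag{19}$$

Fix a nonzero $\theta^\circ\in\operatorname{int}\Theta$. For $d+1$ centered atoms, $\tilde z_i^\top H^{-1}\tilde z_j=\mathbf 1_{i=j}/q_i-1$. The cubic form $\mu_3$ therefore takes the value $(1-q_j)(1-2q_j)/q_j^2$ at $H^{-1}\tilde z_j$. This is nonzero for some $j$, because $d+1\ge3$.

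If $v$ were parallel to $z$ for all $z$, this cubic form would have a radial gradient in coordinates with $H=I_d$. It would be constant on the unit sphere and odd, hence zero. So, after relabeling coordinates, $z\wedge v$ is a nonzero homogeneous polynomial in $z$ at $\theta^\circ$.

Choose $z\in\mathbb R^d$ with $\langle z,\theta^\circ\rangle=-1$ and $z\wedge v\neq0$. This point serves only to evaluate rational functions and need not lie in $\mathcal Z$. By (19), $\partial_\varepsilon R|_{\varepsilon=0}=-|z|^2/s+\mathcal O(1)$ as $\theta\to\theta^\circ$. Hence $\nabla_\theta R$ is not the zero rational function.

It follows that for some $z\in\mathcal Z$ there is an open set of regular distributions on which $\operatorname{curl}\beta_1\neq0$ and $\nabla_\theta R\ne0$.

*Step 4: the contradiction.* Inside that set, take a coordinate box on which (7) holds. We shrink it as needed. Let $\Phi_n(a)$ be the value of $\varphi_n$ at a fixed $\theta$ in the box.

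By Lemma B.3, the right side of (18) is $\mathcal O(n^{1/2})$. Hence $\varphi_n-\Phi_n=\mathcal O(n^{-1/2})$, and Lemma B.2 gives $\partial_a\varphi_n=\Phi_n'+\mathcal O(n^\delta)$.

Integrate (18) around a small circle in the $(\theta_1,\theta_2)$-plane, with $a$ fixed. The left side integrates to zero. By Green's theorem, the integral of $\beta_1$ is bounded away from zero. Thus $\Phi_n'=\mathcal O(n^\delta)$, and so $\nabla\varphi_n=\mathcal O(n^\delta)$. Lemma B.2 then gives $\nabla^2\varphi_n=\mathcal O(n^{1/2+2\delta})$.

The error term in (18) is now $o(1)$, and $\nabla_\theta\varphi_n=\mathcal O(n^{\delta-1})$. A last use of Lemma B.2 gives $\partial_a\varphi_n=\Phi_n'+o(1)$. Since $n^2G_n\to0$ boundedly, every such circle satisfies
$$\oint\beta_0\cdot d\theta+\Phi_n'(a)\oint\beta_1\cdot d\theta\to0.$$
One circle shows that $\Phi_n'(a)$ has a limit $c(a)$. All circles together show that $R=-c(a)$. This contradicts $\nabla_\theta R\ne0$ and completes the proof of Theorem 1. ∎

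### C. Proof of Theorem 2

Suppose $nG_n\to0$ at every regular distribution with $d+1$ atoms. On such a support, $\theta$ alone is a coordinate system, and $U=-KH^{-1}\nabla_\theta$. By (13) and (5), $\nabla_\theta\varphi_n\to-V^{-1}A_1T$ on a dense union of balls. So the form $\langle V^{-1}A_1T,d\theta\rangle$ is closed. This form is unchanged when $\theta$ is multiplied by a nonzero constant.

Take atoms $(sz_i,y_0)$, with $z_0,\dots,z_d$ affinely independent and $s>0$ small. Give them masses $q_i\propto e^{\langle\tau,z_i\rangle}$. Put $\mu=\mathbb Ez$, $\Sigma=\mathbb Ezz^\top$ and $S=\operatorname{Cov}z$, so that $d\mu=S\,d\tau$. These distributions are regular for small $s$, locally uniformly in $\tau$.

With $t=s^2\ell''(0,y_0)/\lambda$, the implicit function theorem gives
$$-\frac{\lambda}{s\,\ell'(0,y_0)}\,T=\mu-t\Sigma\mu+\mathcal O(t^2),$$
and the expansion can be differentiated in the masses. Since $A_1(\Sigma\mu)=\mathbb E[\|z\|^2z]-\Sigma\mu$, the form equals
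$$-t\,\big\langle\mathbb E[\|z\|^2z]-\Sigma\mu,\ d\tau\big\rangle+\mathcal O(t^2).$$
Direct differentiation shows that
$$\mathbb E[\|z\|^2z]-\Sigma\mu=\nabla_\tau\big(\operatorname{tr}\Sigma-\tfrac12\|\mu\|^2\big)+(\operatorname{tr}S)\,\mu.$$
The vector $\mu$ is itself a gradient in $\tau$. Closedness for all small $t$ therefore requires $\nabla_\tau\operatorname{tr}S$ to be parallel to $\mu$.

Now $\operatorname{tr}S$ is positive and tends to zero at the vertices of the simplex. So its gradient is nonzero at some $\tau$. Translating all the $z_i$ changes $\mu$ arbitrarily and leaves $S(\tau)$ unchanged. A suitable translation gives a contradiction. ∎

### D. Proof of Corollary 1

With $w=1$ and $c_0=p/N$, Lemmas A.1 and A.2 give MSE $\mathcal O(1/N+m^2n^{2-2\alpha}/N^2)$. With $c_0=1$, the MSE is $\mathcal O(1/p)$. This proves sufficiency in both parts.

For necessity, we may assume $m/n^{2\alpha-1}\to\infty$, since otherwise both conditions hold. Take $P$ from (2), and a subsequence on which $\|G_n\|\ge cn^{-\alpha}$.

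The total variance of $\theta_0$ is at least $c'/p$ for all $p\ge1$. For large $p$, this follows from the $\mathcal O(1/p)$ bias and from [1, Theorem A.3], which gives MSE $\Omega(1/p)$ at regular distributions. For fixed $p$, zero variance would make one point minimize the loss of every atom, contradicting $K\succ0$.

Suppose $\bar\theta$ is order-optimal. By independence, $c_0^2=\mathcal O(p/N)$. Hence $c_0(\theta_0-\theta^*)$ has second moment $\mathcal O(1/N)$, and so does $(1-c_0)(\bar\theta_w-\theta^*)$. Since $(mn)^{-1/2}=o(n^{-\alpha})$, Lemma A.2 gives
$$(1-c_0)\,n^{-\alpha}=\mathcal O(N^{-1/2})$$
along the subsequence. Thus $c_0\to1$ there, and $N=\mathcal O(p)$. If $c_0=p/N$, the same display gives $m^2/n^{2\alpha-2}=\mathcal O(N)=\mathcal O(p)$. The assumed limits extend both conclusions to the full sequence. ∎

## Appendix D. Coordinatewise Weights

*Proof of Theorem 3.* After halving $\kappa$, the extension argument of Appendix A reduces the problem to finitely supported $\kappa$-regular $P$. Let $S\in\mathcal S$ be one coordinate of $\tilde T$. We construct a weight with bias $\mathcal O(n^{-r})$ in that coordinate.

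For $\Phi\in\mathcal S$, write $\Phi'(P;x)=D\Phi(P)[\delta_x-P]$. Let $P^t$ be the flow of
$$\frac{dP^t}{dt}=S'(P^t;\cdot)\,P^t,\qquad P^0=P.$$
It preserves each simplex. By Grönwall's inequality, its derivatives in $P$ are bounded on bounded time intervals, uniformly in the support. Differentiation along the flow is the operator $L\Phi=\mathbb E_P[S'\Phi']$. We have $LS\ge0$ everywhere. At a $\kappa$-regular distribution, $LS$ is a diagonal entry of $V$, so $LS\ge2c$ for some $c=c(\kappa)>0$.

*A right inverse of $L$.* Let $h\in[0,1]$ be a smooth function of $LS$, equal to one when $LS\le c$ and to zero when $LS\ge2c$. Let $\rho$ be smooth, with $\rho(0)=1$ and $\rho=0$ on $[1,\infty)$. Define
$$J\Phi(P)=\int_0^\infty\Phi(P^{-t})\,\rho\!\left(\int_0^th(P^{-s})\,ds\right)dt.$$

The function $S$ is bounded and nondecreasing along the flow. So a trajectory spends time at most $t_0=2\sup|S|/c$ in $\{LS>c\}$. The integrand therefore vanishes for $t\ge t_0+1$, and $J$ maps $\mathcal S$ into $\mathcal S$.

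If $h(P)=0$, applying $L$ to the integrand gives minus its $t$-derivative. Thus
$$LJ\Phi=\Phi\quad\text{at every }\kappa\text{-regular }P. \tag{20}$$

*The weights.* Define $C_i\Phi=A_i(S\Phi)-S\,A_i\Phi$. Then $C_0=0$ and $C_1\Phi=L\Phi+(A_1S)\Phi$. Set
$$W_0=e^{-JA_1S},\qquad W_j=-W_0\,J\Big(W_0^{-1}\sum_{i=2}^{j+1}C_iW_{j+1-i}\Big)\quad(j\ge1).$$
All these functions belong to $\mathcal S$. At $\kappa$-regular distributions, (20) gives $C_1(W_0\Phi)=W_0L\Phi$ for every $\Phi\in\mathcal S$. Using (20) again,
$$\sum_{i=1}^{j+1}C_iW_{j+1-i}=0\qquad(j\ge0). \tag{21}$$

Take $w=\sum_{j<r}n^{-j}W_j(P_n)$. The function $W_0$ is bounded away from zero, so $w$ lies between two positive constants for large $n$. For the remaining $n$, use $w=1$. By Lemma A.3 and (21),
$$\mathbb E\big[w\,(S(P_n)-S(P))\big]=\sum_{i,j<r}n^{-i-j}C_iW_j(P)+\mathcal O(n^{-r})=\mathcal O(n^{-r}).$$

Lemma A.1 lets us replace $S(P_n)$ by the corresponding coordinate of $\hat\theta_n$. The proof of Lemma A.2 applies to each coordinate separately. So the worker average has MSE $\mathcal O((mn)^{-1}+n^{-2r})$. Combining it with $\theta_0$, using $c_0=p/N$, proves the theorem. ∎

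## References

[1] P. Tepavčević, D. Jakovetić and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

[2] Y. Zhang, J. C. Duchi and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, 2013.

[3] J. D. Rosenblatt and B. Nadler, "On the optimality of averaging in distributed statistical learning," *Information and Inference*, 2016.

[4] O. Shamir, N. Srebro and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[5] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," *NeurIPS*, 2019.

[6] M. Dereziński, M. K. Warmuth and D. Hsu, "Correcting the bias in least squares regression with volume-rescaled sampling," *AISTATS*, 2019.

[7] N. Lin and R. Xi, "Aggregated estimating equation estimation," *Statistics and Its Interface*, 2011.

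[8] M. Matena and C. Raffel, "Merging models with Fisher-weighted averaging," *NeurIPS*, 2022.

[9] I. Kuruzov et al., "Asking the crowd the right question: Bias-cancelling weights for federated learning," arXiv:2610.04671, 2026.

[10] J. Gu and S. X. Chen, "Distributed statistical inference under heterogeneity," *JMLR*, 2023.

[11] Y. Wang, Z. Zhu and X. He, "ReBoot: Distributed statistical learning via refitting bootstrap samples," arXiv:2207.09098, 2022.

[12] J. A. Hartigan, "The asymptotically unbiased prior distribution," *Annals of Mathematical Statistics*, 1965.

[13] D. Firth, "Bias reduction of maximum likelihood estimates," *Biometrika*, 1993.

[14] M. Sakai, T. Matsuda and T. Kubokawa, "Priors for second-order unbiased Bayes estimators," arXiv:2412.19187, 2024.

[15] W. K. Newey and R. J. Smith, "Higher order properties of GMM and generalized empirical likelihood estimators," *Econometrica*, 2004.

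[16] J.-F. Chassagneux, L. Szpruch and A. Tse, "Weak quantitative propagation of chaos via differential calculus on the space of measures," *Annals of Applied Probability*, 2022.
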